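# Complete asymptotic expansion of the optimal control under logarithmic penalty: nonlinear problems with regular junctions of mixed and first-order state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We expand to all orders, away from the junction points, the local solution of a smooth nonlinear optimal control problem whose mixed and first-order state constraints are treated by a logarithmic penalty with parameter $\varepsilon$. We assume independent constraints, a second-order sufficient condition, and finitely many regular, distinct junctions, with strict complementarity elsewhere and no other junction on a state-constrained arc. Without active state constraints, the solution is a smooth function of $\varepsilon$ and $\varepsilon\log\varepsilon$. State constraints add half-integer powers, starting with $\varepsilon^{3/2}$, and an example shows that this power occurs. We identify the leading coefficient and the exact constant in the $L^1$ error of the control.

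**Key-words:** Optimal control, logarithmic penalty, mixed constraints, state constraints, asymptotic expansion.

## 1 Introduction

We study how the solution of a constrained optimal control problem depends on the parameter of a logarithmic penalty. The problem is

$$
\operatorname*{Min}_{u\in L^\infty}\ J(u):=\int_0^T\ell(t,y,u)\,dt+\Phi(y(T));\qquad \dot y=f(t,y,u),\quad y(0)=y^0,\quad g(t,y,u)\ge0,\tag{1}
$$

where $y\in\mathbb R^n$, $u\in\mathbb R^m$, $g=(g_1,\dots,g_r)$, and the data are smooth, meaning $C^\infty$. We call $g_i$ a *state constraint* if it does not depend on $u$, and a *mixed constraint* otherwise. The penalized problem is

$$
\operatorname*{Min}_{u\in L^\infty}\ J_\varepsilon(u):=J(u)-\varepsilon\sum_{i=1}^r\int_0^T\log g_i(t,y,u)\,dt,\tag{2}
$$

with the same state equation, and with $J_\varepsilon=+\infty$ unless $g>0$ a.e. Its solutions $u_\varepsilon$ form the optimal path followed by interior-point methods. Throughout we write

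$$\delta=\sqrt\varepsilon,\qquad \nu=\varepsilon\log(1/\varepsilon).$$

Convergence of the path was studied by Bonnans and Guilbaud [4] and Weiser [14], and by Malisani [12] for nonlinear problems with mixed and state constraints. Alvarez, Bonnans and Laurent-Varin [2, Proposition 3] computed an expansion for one scalar example with the constraint $u\ge0$. Its costate is $1+\nu/3+\varepsilon/3+O(\nu^2)$. Alvarez, Bolte, Bonnans and Silva [1] then treated linear-quadratic problems with nonnegative controls. For a class of penalties they obtained the principal term of the state and costate, and for the logarithm an $L^1$ error of order $\nu$ for the control. Bonnans and Silva [6] extended this first-order analysis to semilinear elliptic problems with control constraints. We know of no expansion of the path for problems with active state constraints, and of no expansion to all orders for nonlinear problems.

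We obtain both, without convexity or analyticity. Near a solution of (1) that satisfies a second-order sufficient condition and has independent constraints and regular, separated junctions (hypotheses (H1)–(H3) below), the state, costate and control have complete expansions in the monomials

$$\varepsilon^{j/2}(\varepsilon\log\varepsilon)^k,\qquad j,k\ge0,\quad j\ne1,$$

away from the junctions. Odd values of $j$ come only from state constraints. The hypotheses require these to be of first order, to be inactive at $0$ and $T$, and to have no junction of another constraint on their boundary arcs.

The idea is that a junction becomes a resonant saddle point after a change of variables. Section 2 describes the transition near such a point. The main result, Theorem 2, is stated in Section 3 and proved in Sections 4 and 5. Section 6 revisits the example of [2] and exhibits a nonzero term in $\varepsilon^{3/2}$.

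## 2 A general transition theorem

The path is not differentiable at $\varepsilon=0$. The next theorem will let us treat $\nu$ as an independent parameter, so that the classical implicit function theorem applies. Primes denote derivatives with respect to an auxiliary time $\theta$.

**Theorem 1. (Transition theorem)** *Let $k\in\{1,2\}$, and let $R=(R_1,R_2)$, with values in $\mathbb R\times\mathbb R^d$, be smooth near $(0,0,0,\xi_*)\in\mathbb R^3\times\mathbb R^d$. Consider*

$$a'=a,\qquad b'=-kb,\qquad \gamma'=-2\gamma+bR_1(a,b,\gamma,\omega),\qquad \omega'=bR_2(a,b,\gamma,\omega).\tag{3}$$

*There is a smooth map $F=(F_1,F_2)$ of $(a,b,L,c,\xi)$, defined near $(0,0,0,0,\xi_*)$, with the following properties.*

*(i) If $a'=a$, $b'=-kb$, $b\ge0$, $c'=-2c$, $\xi$ is constant and $L=b\log(1/b)$, then $(\gamma,\omega)=F(a,b,L,c,\xi)$ solves (3).*

*(ii) $F(a,0,0,0,\xi)=(0,\xi)$, and $\partial F/\partial(c,\xi)$ is the identity at $(0,0,0,0,\xi)$.*

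*(iii) At $(a,0,0,0,\xi)$ we have $\partial_LF_2=\frac{a^k}{k\cdot k!}\,\partial_a^kR_2(0,0,0,\xi)$ and, if $k=2$, $\partial_LF_1=\frac12R_1(0,0,0,\xi)$.*

**Remark.** Linearization with logarithmic variables is a known device; see Bonckaert, Naudot and Yang [3], and Duignan [7] for transitions near manifolds of saddles. The removal of flat terms below follows Sternberg's method [13]. We include a proof because we need this precise form.

**Proof.** Put $q=(a,b,L,c)$ and $\Lambda=\operatorname{diag}(2,0,\dots,0)$. The curves in (i) are trajectories of the linear field

$$\mathcal D=a\partial_a-kb\partial_b-kL\partial_L-2c\partial_c+kb\partial_L .$$

So (i) follows if we solve

$$(\mathcal D+\Lambda)F=bR(a,b,F).\tag{4}$$

*Formal solution.* We seek $F=(c,\xi)+\sum_{j\ge1}F^{(j)}$, where $F^{(j)}$ is a homogeneous polynomial of degree $j$ in $q$ that vanishes for $b=L=0$. The part of degree $j$ of the right side of (4) is divisible by $b$ and involves only earlier terms.

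Fix the exponents of $a$ and $c$ and the total degree in $(b,L)$. On the span of these monomials, each component of $\mathcal D+\Lambda$ acts as a scalar plus $kb\partial_L$. If the scalar is nonzero, this operator is invertible. If it is zero, its range consists of the multiples of $b$. Hence the $F^{(j)}$ can be found successively, and smoothly in $\xi$.

By Borel's lemma there is a smooth $F^0$ with this Taylor series. Its residual $e=(\mathcal D+\Lambda)F^0-bR(a,b,F^0)$ is flat on $\{q=0\}$, that is, it vanishes there with all its derivatives.

*Flat equations.* Let $V_+$ be the $a$-axis and $V_-=\{a=0\}$. Let $\Gamma(q,\xi,\phi)$ be smooth with compact support, with $\Gamma(\cdot,\cdot,0)$ flat on $V_+$. We claim that $\mathcal D\phi=\Gamma(q,\xi,\phi)$ has a smooth solution that is flat on $V_+$.

The flow $q_\theta$ of $\mathcal D$ satisfies $\operatorname{dist}(q_\theta,V_+)\le Ce^{-\theta/2}\operatorname{dist}(q,V_+)$ for $\theta\ge0$. For an integer $j\ge0$, solve $\phi'=\Gamma(q_\theta,\xi,\phi)$ with $\phi(j)=0$, and put $\phi_j(q,\xi)=\phi(0)$. For every large $M$, Gronwall's lemma gives, uniformly in $j$,

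$$|\phi(\theta)|\le C_Me^{-M\theta/2}\operatorname{dist}(q,V_+)^M,\qquad 0\le\theta\le j .$$

By Gronwall's lemma again, $\phi_{j+1}-\phi_j$ tends to zero on bounded sets faster than any exponential in $j$. By the variational equations, each derivative of $\phi_j$ grows at most exponentially in $j$. The interpolation inequality $\|\cdot\|_{C^i}^2\le C\|\cdot\|_{C^0}\|\cdot\|_{C^{2i}}$ on balls shows that $\phi_j$ converges in $C^\infty$. The limit solves the equation along trajectories, and it is flat on $V_+$ by the displayed bound. This proves the claim. Reversing $\theta$ proves it for $V_-$.

*Exact solution.* Using a cutoff that is homogeneous of degree zero in $q$, write $e=e_++e_-$ with $e_\pm$ smooth and flat on $V_\pm$. Apply the claim to a compactly supported function that equals

$$-\Lambda\phi+b\,[R(a,b,F^0+\phi)-R(a,b,F^0)]-e_+$$

near $(0,\xi_*,0)$. Then $F^0+\phi$ has residual $e_-$ near $(0,\xi_*)$, and we remove $e_-$ in the same way. This solves (4) without changing the Taylor series.

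On $V_+$, equation (4) reads $(a\partial_a+\Lambda)F=0$. Together with the form of the series, this gives (ii). Differentiating (4), we get on $V_+$

$$(a\partial_a-k+\Lambda)\partial_LF=0,\qquad (a\partial_a-k+\Lambda)\partial_bF+k\,\partial_LF=R(a,0,0,\xi).$$

By the first equation, $\partial_LF_2$ is a multiple of $a^k$, and $\partial_LF_1$ is independent of $a$ if $k=2$. Comparing the corresponding Taylor coefficients in the second equation gives (iii). ■

## 3 Expansion of the optimal path

Let $H=\ell+p\cdot f-\lambda\cdot g$, $z=(y,p)$ and $x=(t,z)$. For $\varepsilon\ge0$ consider the optimality system

$$\dot y=f,\qquad \dot p=-\nabla_yH,\qquad \nabla_uH=0,\qquad \lambda_ig_i=\varepsilon,\quad \lambda_i\ge0,\quad g_i\ge0,\tag{5}$$

$$y(0)=y^0,\qquad p(T)=\nabla\Phi(y(T)).\tag{6}$$

We fix a *reference solution* $(\bar z,\bar u,\bar\lambda)$ for $\varepsilon=0$, with a finite nonempty set $\mathcal T\subset(0,T)$ of *junction points*. The components of $[0,T]\setminus\mathcal T$ are the *arcs*. We assume that the reference solution is smooth on each arc up to its ends, and that $\bar z$, $\bar u$ and the multipliers of the mixed constraints are continuous on $[0,T]$.

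Along this solution, put $\mathbf n_i=\nabla_ug_i$ for a mixed constraint and $\mathbf n_i=f_u^\top\nabla_yg_i$ for a state constraint. For $\hat u\in L^2$, let $\hat y$ solve $\dot{\hat y}=f_y\hat y+f_u\hat u$, $\hat y(0)=0$, and set

$$\hat g_i=\nabla_yg_i\cdot\hat y+\nabla_ug_i\cdot\hat u,\qquad Q(\hat u)=\int_0^TD^2_{(y,u)}H\,(\hat y,\hat u)^2\,dt+D^2\Phi\,(\hat y(T))^2 .$$

Our hypotheses are the following.

**(H1) Independence.** At each time, the vectors $\mathbf n_i$ of the active constraints are linearly independent.

**(H2) Regular, separated junctions.** On each arc, each constraint is either inactive throughout or has a positive multiplier throughout. State constraints are inactive at $0$ and $T$. At each $\tau\in\mathcal T$, exactly one constraint $g_i$ is active on one side and inactive on the other. Its one-sided derivative on the inactive side, $\dot g_i(\tau)$ for a mixed constraint and $\ddot g_i(\tau)$ for a state constraint, is nonzero. Every other constraint is either inactive at $\tau$, or mixed with a positive multiplier at $\tau$.

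**(H3) Second-order condition.** For each $t$, $H_{uu}$ is positive definite on the subspace $\mathcal N(t)$ orthogonal to the $\mathbf n_j$ of the mixed constraints with $\bar\lambda_j(t)>0$. Moreover, $Q(\hat u)>0$ whenever $\hat u\neq0$ and each $\hat g_i$ vanishes a.e. on the active set of $g_i$.

An arc with an active state constraint is a *boundary arc*, and the other arcs are *ordinary*. By (H2), only one state constraint is active on a boundary arc, and both ends are junctions of that constraint.

Let $g_i$ switch at $\tau$, and put $x_*=(\tau,\bar z(\tau))$. By (H1) and (H3), the equations $\nabla_uH=0$ and $\lambda_jg_j=\varepsilon$ ($j\ne i$) have an invertible Jacobian with respect to $u$ and these $\lambda_j$. Solving them near $x_*$, we reduce (5) to $\lambda_ig_i=\varepsilon$, the sign conditions for the index $i$, and

$$u=U(x,\lambda_i,\varepsilon),\qquad \dot x=X(x,\lambda_i,\varepsilon),$$

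with $U$ and $X$ smooth. For a state constraint this holds near the whole closed boundary arc. Put

$$X_0=X(\cdot,0,0),\qquad Y=\partial_{\lambda_i}X(\cdot,0,0).$$

Vector fields act on functions as derivations, and $[X_0,Y]=X_0Y-YX_0$. Both $Y$ and $[X_0,Y]$ have zero $t$-component, so we also regard them as vectors in $z$-space.

Let $S\mathbf n_i$ be the minimizer of $\frac12H_{uu}(\hat u,\hat u)-\mathbf n_i\cdot\hat u$ over $\mathcal N(t)$. By (H1), $\mathbf n_i\cdot S\mathbf n_i>0$ at $\tau$, and on the whole closed boundary arc in the case of a state constraint. Differentiating the equations just solved gives, at these points of the reference solution,

$$\partial_{\lambda_i}U=S\mathbf n_i\ \ \text{(mixed)},\qquad Y=(0,0,\nabla_yg_i),\quad YU=-S\mathbf n_i\ \ \text{(state)}.\tag{7}$$

A *Jacobi field* is a triple $(\hat z,\hat u,\hat\lambda)$, smooth on each arc up to its ends, that solves the linearization at the reference solution of the equalities in (5)–(6), with $\varepsilon=0$ fixed. In particular, $\hat g_i=0$ where $g_i$ is active, and $\hat\lambda_i=0$ elsewhere. Let $[\hat z]_\tau$ be the limit of $\hat z$ from the inactive side of $\tau$ minus its limit from the active side. For $\hat\nu\in\mathbb R$ we consider the jump conditions

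$$[\hat z]_\tau=\hat\nu\,\frac{Y}{\dot g_i(\tau)}\ \ \text{(mixed)},\qquad [\hat z]_\tau\in\hat\nu\,\frac{[X_0,Y]}{\ddot g_i(\tau)}+\mathbb RY\ \ \text{(state)},\tag{8}$$

with the fields evaluated at $x_*$. Finally, define the nonzero vectors

$$\mathbf d_\tau=\frac{S\mathbf n_i}{|\dot g_i(\tau)|}\ \ \text{(mixed)},\qquad \mathbf d_\tau=\pm\frac{S\mathbf n_i}{\ddot g_i(\tau)}\ \ \text{(state)},$$

with the sign $+$ at the exit of a boundary arc and $-$ at its entry.

**Theorem 2. (Expansion theorem)** *Assume (H1)–(H3). There is $\rho_0>0$ such that, for small $\varepsilon>0$, $J_\varepsilon$ has exactly one minimizer $u_\varepsilon$ in the ball $\|u-\bar u\|_\infty\le\rho_0$. With its state and costate $z_\varepsilon$ it solves (5)–(6), and the following statements hold.*

*(i) There are continuous functions $(z_{jk},u_{jk})$ on $[0,T]\setminus\mathcal T$ such that, for every $N$ and uniformly on compact subsets,*

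$$(z_\varepsilon,u_\varepsilon)=\sum_{j+2k\le N,\ j\ne1}(z_{jk},u_{jk})\,\varepsilon^{j/2}\nu^k+o(\varepsilon^{N/2}).\tag{9}$$

*In particular, $z_\varepsilon=\bar z+\nu z_{01}+\varepsilon z_{20}+\varepsilon^{3/2}z_{30}+O(\nu^2)$.*

*(ii) If there is no boundary arc, then on each such compact set $(z_\varepsilon,u_\varepsilon)(t)=Z(t,\varepsilon,\nu)$, where $Z$ is smooth near $\varepsilon=\nu=0$. Only even $j$ then occur in (9).*

*(iii) $(z_{01},u_{01})$ is given by the unique Jacobi field satisfying (8) with $\hat\nu=1$ at every junction.*

*(iv) On the whole interval, $\|u_\varepsilon-\bar u\|_\infty=O(\sqrt\varepsilon)$. The functions $(u_\varepsilon-\bar u)/\nu$ converge weakly, as measures, to $u_{01}\,dt$ plus a point mass $\mathbf d_\tau$ at each $\tau\in\mathcal T$, and*

$$\lim_{\varepsilon\downarrow0}\frac{\|u_\varepsilon-\bar u\|_1}{\varepsilon\log(1/\varepsilon)}=\|u_{01}\|_1+\sum_{\tau\in\mathcal T}|\mathbf d_\tau|>0 .$$

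## 4 Passage through a junction point

Fix $N\ge2$. On each arc choose a *matching time*: $0$ on the first arc, $T$ on the last, and the midpoint on the others. "Exponentially small" means $O(e^{-c_0/\delta})$ for some $c_0>0$.

### 4.1 Outer solutions

Near a compact part of an ordinary arc, all multipliers can be eliminated as in Section 3. Then (5) becomes a differential equation for $z$ that is smooth in $(x,\varepsilon)$. We call its solutions *outer solutions*, and label each by the value of $z$ at the matching time.

On a boundary arc of $h:=g_i$, write $\eta=\lambda_i$ and $X=X(\cdot,0,\varepsilon)$. Put $v=Xh$, $\alpha=Xv$ and $\beta=-Yv$. Since $Yh=0$,

$$\dot x=X+\eta Y,\qquad \eta h=\varepsilon,\qquad \dot h=v,\qquad \dot v=\alpha-\beta\eta .\tag{10}$$

On the closed reference arc, $\beta=\mathbf n_i\cdot S\mathbf n_i>0$ by (7). Also $\alpha>0$ there, because $\alpha=\beta\bar\eta$ inside the arc and $\alpha=\ddot g_i(\tau)\ne0$ at its ends.

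Since $\nabla_yh\neq0$, $Yh=0$ and $Yv\ne0$, the $z$-gradients of $h$ and $v$ are independent. We can therefore choose a smooth $\zeta(x)\in\mathbb R^{2n-2}$ such that $(h,v,w)$, with $w=(t,\zeta)$, are coordinates near the closed arc. For $\varepsilon=0$, boundary arcs are trajectories of $W=X_0+(\alpha/\beta)Y$ on $\Sigma=\{h=v=0\}$.

Setting $h=\delta^2\tilde h$, $v=\delta\tilde v$ and $dt=\delta\,ds$, we obtain

$$\frac{d\tilde h}{ds}=\tilde v,\qquad \frac{d\tilde v}{ds}=\alpha-\frac\beta{\tilde h},\qquad \frac{dw}{ds}=\delta\Big(Xw+\frac{Yw}{\tilde h}\Big).\tag{11}$$

This system is smooth in $(\tilde h,\tilde v,w,\delta)$ for $\tilde h>0$. For $\delta=0$ it has the manifold of equilibria $(\tilde h,\tilde v)=(\beta/\alpha,0)$, with nonzero normal eigenvalues $\pm\alpha/\sqrt\beta$. Fenichel's theorem ([8, Theorem 9.1]; see also [9]) gives the following, for small $|\delta|$ and $w$ in a compact neighborhood of the arc.

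- This manifold continues to a locally invariant graph over $w$, the *slow manifold*, of class $C^N$ in $(w,\delta)$.
- Through each of its points pass a stable and an unstable fibre. They depend in a $C^N$ way on this base point and on $\delta$, and for $\delta=0$ they are the local separatrices.
- A solution starting on an unstable (resp. stable) fibre stays within $Ce^{-c_0|s|}$ of the solution through the base point for $s\le0$ (resp. $s\ge0$), as long as the latter stays over the neighborhood.

The *outer solutions* of a boundary arc are the solutions on the slow manifold, labelled by the value of $\zeta$ at the matching time. On that manifold $\tilde v$ and $\partial_w\tilde v$ are $O(\delta)$, so $\alpha-\beta/\tilde h=d\tilde v/ds=O(\delta^2)$. Hence

$$h,\ v,\ \eta-\alpha/\beta=O(\delta^2).\tag{12}$$

On both kinds of arc, therefore, $(z,u)$ along an outer solution is a $C^N$ function of time, label and $\delta$, whose $\delta$-derivative vanishes at $\delta=0$.

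**Lemma 3.** *Let $t^-<\tau<t^+$ be the matching times adjacent to $\tau\in\mathcal T$. Let $d=2n$ for a mixed constraint and $d=2n-1$ for a state constraint. There are $C^N$ maps $P^\pm(\xi,\delta,\nu)$, defined near a point $(\xi_*,0,0)\in\mathbb R^d\times\mathbb R^2$, and, for $\xi$ near $\xi_*$ and small $\varepsilon>0$, a solution of (5) on $[t^-,t^+]$, with the following properties.*

*(a) On a given compact subset of either side of $\tau$, and for $(\xi,\varepsilon)$ near $(\xi_*,0)$, this solution is the outer solution with label $P^\pm(\xi,\sqrt\varepsilon,\varepsilon\log(1/\varepsilon))$. This holds exactly on an ordinary arc, and up to an exponentially small error on a boundary arc.*

*(b) $\partial_\delta P^\pm(\xi,0,\nu)=0$. For a mixed constraint, $P^\pm$ are smooth functions of $(\xi,\delta^2,\nu)$.*

*(c) $P^\pm(\xi_*,0,0)$ label the reference solution. The derivatives of the two outer solutions at this point, in a direction $(\hat\xi,0,\hat\nu)$, satisfy (8). If they vanish and $\hat\nu=0$, then $\hat\xi=0$.*

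*(d) If $\xi=\xi_*+O(\nu)$, then $z$, $u$ and the mixed multipliers converge uniformly to their reference values. The state multipliers are bounded and converge locally uniformly off $\tau$. Moreover,*

$$u-\bar u=\chi_\varepsilon\mathbf d_\tau+e_\varepsilon+O(\nu)\quad\text{on }[t^-,t^+],\tag{13}$$

*where*

$$0\le\chi_\varepsilon\le\frac{C\varepsilon}{\delta+|t-\tau|},\qquad \int\chi_\varepsilon\,dt=\nu+O(\varepsilon),\qquad \|e_\varepsilon\|_\infty=O(\delta),\qquad \|e_\varepsilon\|_1=O(\varepsilon).$$

In the proof, $\rho>0$ is a small fixed number, and a star denotes a reference value at $\tau$.

### 4.2 Proof for a mixed constraint

*Construction.* Write $a=g_i$, $b=\lambda_i$, $G(x,b,\varepsilon)=g_i(t,y,U)$ and $D=G_xX$. At the junction, $G_b=\mathbf n_i\cdot S\mathbf n_i>0$ and $D=\dot g_i(\tau)\ne0$. Consider, with $\varepsilon=ab$ in all arguments,

$$a'=a,\qquad b'=-b,\qquad x'=\frac{a+bG_b}{D}\,X .\tag{14}$$

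Both $ab$ and $G-a$ are first integrals, and $t'\ne0$ when $a,b>0$. So the trajectories with $G=a$ and $a,b>0$ are solutions of (5).

Let $\omega(x)$ be the value of $z$ at time $\tau$ on the trajectory of $X_0$ through $x$, and let $\xi_*=\bar z(\tau)$. Since $D\ne0$, $(a,b,\omega)$ are coordinates on $\{G=a\}$. Since $X_0\omega=0$, (14) gives

$$\omega'=bR_2(a,b,\omega),\qquad R_2=O(|a|+|b|),\qquad \partial_aR_2(0,0,\xi_*)=Y_*/D_* .$$

Apply Theorem 1 with $k=1$, $R_1=0$ and $c=0$. Take the solution $\omega=F_2(a,b,L,0,\xi)$ with $ab=\varepsilon$, between the sections $b=\rho$ and $a=\rho$. At these two ends, $(a,b,L)$ equals, respectively,

$$\Big(\frac\varepsilon\rho,\ \rho,\ \rho\log\frac1\rho\Big)\qquad\text{and}\qquad\Big(\rho,\ \frac\varepsilon\rho,\ \frac{\nu+\varepsilon\log\rho}\rho\Big).$$

Both ends are smooth in $(\xi,\varepsilon,\nu)$. Continuing them as outer solutions defines $P^\pm$ and proves (a) and (b).

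*Proof of (c).* For $\varepsilon=\nu=0$, the ends lie on an active arc $\{a=0\}$ and an inactive arc $\{b=0\}$. These meet, with the same velocity $\dot x$, at the point $(a,b,\omega)=(0,0,\xi)$. Each solves a smooth differential equation; on the active side, $b$ is obtained from $G=0$. For $\xi=\xi_*$ they are thus the reference arcs.

If two families of arcs meet at a time $\tau(\xi)$, their $\xi$-derivatives differ by a multiple of the difference of their velocities. So here the $\xi$-derivative has no jump. Its value at $\tau$ is $\hat\xi$, because $\omega\equiv\xi$ on the inactive arc. Only the inactive end depends on $\nu$, and there $\partial_\nu\omega=Y_*/D_*$ by Theorem 1(iii). This proves (c).

*Proof of (d).* Outside the part between the two sections, the error is $O(\nu)$. Integrating $\omega'=O(\varepsilon+b^2)$ from $a=\rho$ gives $\omega=\xi_*+O(\nu+b^2)$. Hence $|x-x_*|\le C(a+b)$.

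On the part $a\ge b$, (14) gives

$$\int|D_*|\,b\,|dt|=\int_\delta^\rho\varepsilon\Big(1+O\big(a+\varepsilon/a^2\big)\Big)\frac{da}a=\frac\nu2+O(\varepsilon).$$

Since $\dot x=X_0(x)+O(b)$, Gronwall's lemma shows that $z$ is within $O(\nu)$ of the inactive reference arc, smoothly continued. By (7), $u$ differs from the control of that arc by $b(S\mathbf n_i)_*+O(\nu)$. Put $\chi_\varepsilon=|D_*|b$ on this part.

On the part $a\le b$, solve $G=a$ for $b$. Then $u$, $\lambda$ and $\dot x$ are smooth in $(x,a,\varepsilon)$, with $\partial_au=S\mathbf n_i/G_b$ at the junction. The same argument applies with the active reference arc and $\chi_\varepsilon=|D_*|a/(G_b)_*$, whose integral is again $\nu/2+O(\varepsilon)$. Put $\chi_\varepsilon=0$ elsewhere.

The two parts meet at a time $\tau+O(\delta)$. Between that time and $\tau$ the two continued reference arcs differ by $O(\delta)$, which accounts for $e_\varepsilon$. Finally, $\min(a,b)=\varepsilon/\max(a,b)$ gives the bound on $\chi_\varepsilon$ and the convergence of the multipliers. ■

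### 4.3 Proof for a state constraint

We treat an exit point. At an entry point one uses stable fibres and $v<0$; then $a$ and $\mu$ below are negative, which changes the sign of $\mathbf d_\tau$. The combination of the scaling (11) with a second chart is in the spirit of the blow-up method, as in [10].

*The second chart.* Since $Xv=\alpha>0$, the trajectory of $X$ through a point $x$ near $x_*$ meets $\{v=0\}$ once. Let $E(x,\varepsilon)$ and $\omega(x,\varepsilon)$ be the values of $h$ and $w$ at that point. Then $(v,E,\omega)$ are coordinates, $XE=0$, $X\omega=0$ and $\partial_v=X/\alpha$. From $\partial_vh=v/\alpha$ and $Yh=0$ we get

$$h=E+\kappa v^2,\qquad YE=vB,$$

where $\kappa$ and $B$ are smooth, with $\kappa=1/(2\alpha)$ and $B=\beta/\alpha$ on $\{v=0\}$. Put

$$a=v,\qquad b=\varepsilon/v^2,\qquad \gamma=E/v^2,\qquad \Delta=\alpha(\kappa+\gamma)-\beta b .$$

Then $\eta=b/(\kappa+\gamma)$, and in the time $\theta=\log|v|$ system (10) becomes

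$$a'=a,\qquad b'=-2b,\qquad \gamma'=-2\gamma+b\,\frac B\Delta,\qquad \omega'=b\,\frac{a\,Y\omega}\Delta .\tag{15}$$

The coefficients are evaluated at $(v,E,\omega,\varepsilon)=(a,a^2\gamma,\omega,a^2b)$, and $\Delta=\frac12$ when $a=b=\gamma=0$. So Theorem 1 applies with $k=2$ and $\xi_*=w(x_*)$. Along a solution with $a=0$, $\omega$ is constant and tends to $\xi$ as $\theta\to\infty$. Hence $\omega=\xi$ there.

*Construction.* Let $\psi(\sigma)=\sigma-1-\log\sigma$. For $\delta=0$, the unstable separatrix of (11) with $\tilde v>0$ is

$$\tfrac12\tilde v^2=\beta\,\psi(\alpha\tilde h/\beta),\qquad \tilde h>\beta/\alpha .$$

It crosses the section $b=\tilde v^{-2}=\rho$ transversally. At the crossing, $\gamma=\tilde h/\tilde v^2-1/(2\alpha)$, which tends to zero with $\rho$.

For a base point $w$ near $\xi_*$, start on its unstable fibre at a fixed small value $\tilde v>0$, and follow (11) to this section. This takes a bounded time $s$, so the arrival point is $C^N$ in $(w,\delta)$. It has $a=\delta/\sqrt\rho$. For small $\rho$, Theorem 1(ii) lets us solve $(\gamma,\omega)=F(a,b,L,c,\xi)$ there for $(c,\xi)$. For $\delta=0$ we find $\xi=w$, so we may use $\xi$ as the parameter in place of $w$.

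From this section on, the solution is given by $F$, with $c=c_1(\xi,\delta)\,b$ and $c_1\in C^N$. At the section $a=\rho$,

$$b=\frac{\delta^2}{\rho^2},\qquad L=\frac{\nu+2\delta^2\log\rho}{\rho^2},\qquad c=\frac{\delta^2c_1(\xi,\delta)}{\rho^2}.\tag{16}$$

Continue this end as an outer solution to define $P^+$. Let $P^-(\xi,\delta)$ be the label of the solution through the base point. Then (a) holds, and (16) gives (b) for $P^+$.

*Proof of (b) for $P^-$.* Let $\iota(w)$ be the label of the trajectory of $W$ through the point $w$ of $\Sigma$. On $\Sigma$ we have $\omega=w$, and so $(\alpha/\beta)Y\omega=W\omega=Ww$. Hence $Y(\iota\circ\omega)$ vanishes when $h=v=\varepsilon=0$. Along our solution, therefore,

$$\frac d{dt}\iota(\omega)=\eta\,O(h+|v|+\varepsilon).$$

Integrate from $s=-\log^2\delta$ to the section $a=\rho$. Before the section $b=\rho$, $\eta$ is bounded and $h+|v|=O(\delta)$, which contributes $O(\delta^2\log^2\delta)$. After it, $\eta h=\varepsilon$ and $\eta v=\varepsilon\,\frac d{dt}\log h$, which contributes $O(\nu)$.

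At the initial time the solution is within $O(\delta^2)$ of the base solution, so $\iota(\omega)=P^-+O(\delta^2)$ by (12). At the final time $\omega=\xi+O(\nu)$. Thus $P^-(\xi,\delta)=\iota(\xi)+O(\delta^2\log^2\delta)$, which proves (b).

*Proof of (c).* For $\delta=\nu=0$, the outer solutions are the trajectories of $W$ and $X_0$ through the point $\xi$ of $\Sigma$. Their velocities there differ by a multiple of $Y$, so the jump of the $\xi$-derivative is a multiple of $Y$. On the inactive side $\omega\equiv\xi$, so this derivative determines $\hat\xi$.

Only the inactive side depends on $\nu$. By (16) and Theorem 1(iii), its first integrals satisfy

$$\partial_\nu E=\frac\beta\alpha,\qquad \partial_\nu\omega=\frac1{2\alpha}X_0\Big(\frac{Y\omega}{\alpha\kappa}\Big)\in\frac{X_0Y\omega}\alpha+\mathbb R\,Y\omega,$$

with the right sides evaluated at $x_*$. At that point,

$$[X_0,Y]E=X_0(vB)=\beta,\qquad [X_0,Y]\omega=X_0Y\omega,\qquad YE=0 .$$

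A vector with zero $t$-component is determined by its action on $(E,\omega)$. Since $\alpha_*=\ddot g_i(\tau)$, we obtain (8).

*Proof of (d).* By (b) and (12), the base solution is within $O(\nu)$ of the continued reference boundary arc. The base point has time $\tau+O(\delta)$. Up to the section $b=\rho$, our solution differs from the base solution in $x$ by $O(\delta e^{-c_0|s|})$, plus an exponentially small term. For $h$ and $v$ this follows from the scaling, and for $w$ from integrating the last equation of (11) from $t^-$. This difference contributes to $e_\varepsilon$, as does the change of reference arc on an interval of length $O(\delta)$. On this part $\eta=1/\tilde h$ is bounded, and it converges locally uniformly off $\tau$.

Between the sections $b=\rho$ and $a=\rho$, Theorem 1(ii) gives $\gamma=O(L)$, so $\Delta=\frac12+O(a+L)$. Integrating $\omega'=O(\varepsilon/a)$ gives $|x-x_*|=O(a)$. Let $\mu(t)$ be the integral of $\eta$ from $t$ to the time at which $a=\rho$. Since $\eta\,dt=b\,da/\Delta$ and $L$ decreases with $a$,

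$$\mu=\frac{2\varepsilon}a+O\Big(\nu+\frac{\varepsilon L}a\Big).$$

Put $\chi_\varepsilon=2\alpha_*\varepsilon/|a|$ on this part, and $\chi_\varepsilon=0$ elsewhere. As $dt=(1+O(a+b))\,da/\alpha_*$,

$$\int\chi_\varepsilon\,dt=\nu+O(\varepsilon),\qquad \int\frac{\varepsilon L}{a}\,dt=O(\varepsilon),\qquad \int\mu\,dt=O(\nu).$$

The point $x^\sharp=x+\mu Y(x)$ satisfies $\dot x^\sharp=X_0(x^\sharp)+O(\mu+\varepsilon)$. By Gronwall's lemma it stays within $O(\nu)$ of the inactive reference arc. By (7), $u$ differs from the control of that arc by $\mu(S\mathbf n_i)_*+O(\nu)$. This is (13), with the term $O(\varepsilon L/a)$ included in $e_\varepsilon$.

On this part $\eta=O(b)$. Beyond $a=\rho$ all errors are $O(\nu)$. The other multipliers are smooth in $(x,\varepsilon)$, so the convergence statements follow. ■

## 5 Matching and restoration

The first lemma is a form of the classical nondegeneracy of shooting methods under a second-order condition; compare [5, 11].

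**Lemma 4.** *A Jacobi field that satisfies (8) with $\hat\nu=0$ at every junction is zero.*

**Proof.** The function $\hat y$ is continuous. So is $\hat p\cdot\hat y$, because $\hat p$ jumps only at the ends of boundary arcs, along $\nabla_yh$, and $\nabla_yh\cdot\hat y=0$ there. The linearized equations give

$$\frac d{dt}(\hat p\cdot\hat y)=-D^2_{(y,u)}H\,(\hat y,\hat u)^2+\sum_i\hat\lambda_i\hat g_i ,$$

and the last sum vanishes. Integrating and using the boundary conditions, we get $Q(\hat u)=0$. By (H3), $\hat u=0$ and $\hat y=0$.

At an end of a boundary arc, the variation of $v=h_t+h_yf$ therefore vanishes on both sides. Since $Yv\ne0$, the jump of $\hat z$ is zero. On each arc $\hat z$ solves a homogeneous linear differential equation; on a boundary arc, $\hat\eta$ is eliminated by linearizing $\alpha-\beta\eta=0$. As $\hat z(T)=0$, we conclude that $\hat z=0$, and then $\hat\lambda=0$. ■

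The second lemma restores an exact solution by a modified Newton iteration, as in [2, Theorem 1].

**Lemma 5.** *Let $(z^a,u^a,\lambda^a)$, depending on $\varepsilon$, solve (5)–(6) except for a fixed number of exponentially small jumps of $z^a$. Suppose that it converges to the reference solution as in the first two sentences of Lemma 3(d). Then (5)–(6) has an exact solution at an exponentially small uniform distance, equal to the given one if there are no jumps. For some $\rho_0>0$ and all small $\varepsilon$, its control is the unique minimizer of $J_\varepsilon$ in the ball $\|u-\bar u\|_\infty\le\rho_0$.*

**Proof.** *Coercivity.* Let $A_i^\sigma$ be the set of $t\in[0,T]$ such that $g_i$ is active on $[t-\sigma,t+\sigma]\cap[0,T]$. On this set $\bar\lambda_i$ has a positive lower bound. Put $\Pi_\sigma(\hat u)=\sum_i\int_{A_i^\sigma}\hat g_i^2\,dt$. We claim that for small $\sigma>0$,

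$$H_{uu}+\frac1\sigma\sum_{i\text{ mixed},\ t\in A_i^\sigma}\mathbf n_i\mathbf n_i^\top\succeq\sigma I\quad\text{for all }t,\qquad Q+\frac1\sigma\Pi_\sigma\ge\sigma\|\cdot\|_2^2 .\tag{17}$$

The first inequality holds near each $t$ by (H3) and continuity. By compactness it holds on $[0,T]$ for $\sigma\le\sigma_0$. Hence $Q_0=Q+\Pi_{\sigma_0}/\sigma_0$ is the sum of a coercive form and a sequentially weakly continuous form.

Suppose the second inequality fails along a sequence $\sigma_j\to0$, at unit vectors $\hat u_j\rightharpoonup\hat u$. Then $\Pi_\sigma(\hat u)=0$ for all $\sigma$, and $Q(\hat u)=Q_0(\hat u)\le\liminf Q_0(\hat u_j)\le0$. So $\hat u=0$ by (H3). But then $\liminf Q_0(\hat u_j)\ge\sigma_0$, a contradiction. We now fix $\sigma$ satisfying (17).

*Existence.* The gradient of $J_\varepsilon$ is $\mathcal G(u)=\nabla_uH\in L^\infty$, computed with the state of $u$, the multipliers $\lambda_i=\varepsilon/g_i$ and the resulting costate. Since $\lambda^a$ is bounded, $g_i\ge\varepsilon/C$ along the approximate solution. By Gronwall's lemma, the exact state, multipliers and costate of $u^a$ are exponentially close to the given ones. So $\mathcal G(u^a)$ is exponentially small.

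Let $Q^a$ and $\hat g_i^a$ be defined as $Q$ and $\hat g_i$, but at $u^a$. They converge to $Q$ and $\hat g_i$ in operator norm on $L^2$. Indeed, the state multipliers enter only $H_{yy}$ and converge in $L^1$, while $\|\hat y\|_\infty\le C\|\hat u\|_2$. By (17), for small $\varepsilon$,

$$\langle D\mathcal G(u^a)\hat u,\hat u\rangle=Q^a(\hat u)+\frac1\varepsilon\sum_i\int\lambda_i^2(\hat g^a_i)^2\,dt\ge\frac\sigma2\|\hat u\|_2^2 .$$

So $D\mathcal G(u^a)$ has a uniformly bounded inverse on $L^2$. It is the sum of a multiplication by matrices $\succeq\frac\sigma2I$ and an operator of norm $O(1/\varepsilon)$ from $L^2$ to $L^\infty$. Hence it is invertible on $L^\infty$, with inverse of norm $O(1/\varepsilon)$.

On the $L^\infty$ ball of radius $\varepsilon^2$ about $u^a$ we still have $g_i\ge\varepsilon/C$, so $\|D^2\mathcal G\|\le\varepsilon^{-M}$ for some $M>0$. Thus $u\mapsto u-D\mathcal G(u^a)^{-1}\mathcal G(u)$ is a contraction of the ball of radius $\varepsilon^{M+2}$. Its fixed point $u_\varepsilon$ is exponentially close to $u^a$, and the same holds for the state, multipliers and costate. If there are no jumps, $\mathcal G(u^a)=0$.

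*Minimality.* Let $g_i^\varepsilon$ and $\lambda_i^\varepsilon$ be the values at $u_\varepsilon$, and put $\mathcal L(u)=J(u)-\int\lambda^\varepsilon\cdot g\,dt$. Then $D\mathcal L(u_\varepsilon)=0$. If $\|u-\bar u\|_\infty\le\rho_0$ and $J_\varepsilon(u)<\infty$,

$$J_\varepsilon(u)-J_\varepsilon(u_\varepsilon)=\mathcal L(u)-\mathcal L(u_\varepsilon)+\sum_i\int\varepsilon\,\psi(g_i/g_i^\varepsilon)\,dt .$$

The inequality $\psi(s)\ge(s-1)^2/(2\max(1,s))$ gives

$$\varepsilon\,\psi(g_i/g_i^\varepsilon)\ge\frac{\lambda_i^\varepsilon\,(g_i-g_i^\varepsilon)^2}{2\max(g_i,g_i^\varepsilon)}\ge0 .$$

On $A_i^\sigma$ the maximum is $O(\rho_0)$. So for small $\rho_0$ the fraction is at least $(g_i-g_i^\varepsilon)^2/(2\sigma)$ there. With $\hat u=u-u_\varepsilon$, Taylor's formula for $\mathcal L$ and $g_i$ now yields

$$J_\varepsilon(u)-J_\varepsilon(u_\varepsilon)\ge\frac12Q(\hat u)+\frac1{2\sigma}\Pi_\sigma(\hat u)-\big(C\rho_0+o(1)\big)\|\hat u\|_2^2\ge\frac\sigma4\|\hat u\|_2^2$$

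for small $\rho_0$ and $\varepsilon$. ■

**Proof of Theorem 2.** Take one parameter $\xi_\tau$ for each junction, as in Lemma 3. On each interior arc, equate the labels given by its two ends. On the first and last arcs, impose (6). If there are $n_b$ boundary arcs, this is a $C^N$ system of $2n|\mathcal T|-2n_b$ equations in as many unknowns, with independent parameters $(\delta,\nu)$.

The reference values solve this system at $(0,0)$. By Lemma 3(c), a vector in the kernel of its Jacobian gives a Jacobi field satisfying (8) with $\hat\nu=0$. This field vanishes by Lemma 4, and then the vector vanishes by Lemma 3(c). The implicit function theorem gives a $C^N$ solution $\xi(\delta,\nu)$. By Lemma 3(b), $\partial_\delta\xi(0,\nu)=0$.

Now set $\delta=\sqrt\varepsilon$ and $\nu=\varepsilon\log(1/\varepsilon)$, so that $\xi=\xi_*+O(\nu)$. The solutions of Lemma 3 fit together, except for an exponentially small jump at the midpoint of each boundary arc. Lemma 5 gives the minimizer $u_\varepsilon$. By its uniqueness, any two choices of $N$ give the same $u_\varepsilon$ for small $\varepsilon$.

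On a compact subset of $[0,T]\setminus\mathcal T$, Lemma 3(a) shows that $(z_\varepsilon,u_\varepsilon)$ is exponentially close to a $C^N$ function of $(t,\delta,\nu)$ whose $\delta$-derivative vanishes on $\{\delta=0\}$. Taylor's formula gives (9). The coefficients do not depend on $N$, because the functions $\varepsilon^{j/2}\nu^k$ have pairwise different orders as $\varepsilon\downarrow0$. This proves (i).

Without boundary arcs there are no jumps, and all the maps are smooth in $(\varepsilon,\nu)$. This proves (ii). Differentiating the matching system with respect to $\nu$ gives a Jacobi field satisfying (8) with $\hat\nu=1$. It is unique by Lemma 4, which proves (iii).

Finally, (13) holds for $u_\varepsilon$ and gives the uniform bound in (iv). On $|t-\tau|<\sigma$, it shows that $(u_\varepsilon-\bar u)/\nu$ is $\mathbf d_\tau$ times a nonnegative function of integral $1+o(1)$, up to an $L^1$ error $O(\sigma)+o(1)$. Outside these intervals, $(u_\varepsilon-\bar u)/\nu\to u_{01}$ uniformly by (i). Letting $\varepsilon\downarrow0$ and then $\sigma\downarrow0$ proves (iv). ■

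## 6 Model examples

The example of [2] is

$$\operatorname{Min}\ \tfrac12\int_0^1(u-2t)^2dt+\tfrac12y(1)^2;\qquad \dot y=u\ge0,\quad y(0)=\tfrac34 .$$

It satisfies (H1)–(H3), with $\bar u=[2t-1]_+$ and $\tau=\frac12$. The penalized costate is a constant $p$, and $u=\frac12\big(2t-p+\sqrt{(2t-p)^2+4\varepsilon}\big)$. After integration, the condition $p=y(1)$ becomes

$$p=\tfrac34+\tfrac14(2-p)^2+\tfrac12\nu+\varepsilon A(p,\varepsilon),$$

with $A$ smooth near $(1,0)$. The terms of (9) with $j=0$ are therefore those of

$$4-\sqrt{9-2\nu}=1+\frac\nu3+\frac{\nu^2}{54}+\cdots .$$

So every power of $\varepsilon\log\varepsilon$ occurs, and the remainder in [2, Proposition 3] is equivalent to $\nu^2/54$. Also $\mathbf d_\tau=\frac12$, and $u_{01}$ equals $0$ before $\tau$ and $-\frac13$ after it. Hence $\|u_\varepsilon-\bar u\|_1\sim\frac23\nu$, and the upper bound found in [2] is exact.

We next show that statement (ii) fails for state constraints. Consider

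$$\operatorname{Min}\ \tfrac12\int_0^3u^2dt+y_2(3)-y_1(3);\qquad \dot y_1=u,\quad \dot y_2=y_1,\quad y(0)=(\tfrac12,0),\quad y_1\ge0 .\tag{18}$$

Its solution is $\bar y_1=\frac12[1-t]_+^2+\frac12[t-2]_+^2$, with multiplier $1$ on the boundary arc $(1,2)$. Hypotheses (H1)–(H3) hold. For $q\ge0$, let $\tilde h(q)\ge1$ be the solution of $\psi(\tilde h)=q^2/2$.

**Proposition 6.** *The penalized state of (18) satisfies*

$$y_{2,\varepsilon}(\tfrac32)=\frac16+\frac\nu2-\frac{\log2}2\,\varepsilon+K\varepsilon^{3/2}+O(\nu^2),\qquad K=\int_0^\infty\log\frac{2\tilde h(q)}{q^2}\,dq>0 .$$

**Proof.** System (5)–(6) reduces to $p_1=-u$, $p_2=1$ and

$$\ddot y_1=1-\varepsilon/y_1,\qquad y_1(0)=\tfrac12,\qquad \dot y_1(3)=1 .$$

The curves $y_1=\varepsilon\tilde h(q)$, $\dot y_1=\mp\delta q$ are separatrices of the saddle $(\varepsilon,0)$. On them, $\delta\dot q=\mp(1-1/\tilde h)$. Use the incoming one on $[0,\frac32]$ with $y_1(0)=\frac12$, and the outgoing one on $[\frac32,3]$ with $\dot y_1(3)=1$. They converge to the reference solution, have multiplier $1/\tilde h\le1$, and are exponentially close to the saddle at $t=\frac32$. So Lemma 5 applies.

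On the first piece, $(y_1-\varepsilon)\,dt=-\varepsilon^{3/2}\tilde h\,dq$. Up to an exponentially small error, therefore,

$$y_{2,\varepsilon}(\tfrac32)=\tfrac32\varepsilon+\varepsilon^{3/2}\int_0^{q_0}\tilde h(q)\,dq,\qquad \varepsilon q_0^2=1-2\nu-2(1-\log2)\varepsilon .$$

Since $\tilde h=1+q^2/2+\log\tilde h$, the integrand of $K$ is positive, integrable at $0$, and $O(q^{-2}\log q)$ at infinity. The same identity gives

$$\int_0^{q_0}\tilde h\,dq=\frac{q_0^3}6+q_0\Big(\log\frac{q_0^2}2-1\Big)+K+O\Big(\frac{\log q_0}{q_0}\Big).$$

Substituting the value of $q_0$ gives the result. ■

## 7 Concluding remarks

Under (H1)–(H3), the order $\varepsilon\log\varepsilon$ observed in [2] is exact for the $L^1$ error of the control in the nonlinear problem (1). Each junction acts as an explicit point source in the linearized optimality system. Away from the junctions, mixed and state constraints give the same scale of terms up to order $\varepsilon$, and they first differ at order $\varepsilon^{3/2}$.

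Several situations are not covered. If a constraint switches inside a boundary arc of another one, the fast variables of (11) are coupled to the junction, and the explicit separatrix of Section 4.3 must be replaced by a connecting orbit in higher dimension. Simultaneous junctions, isolated contact points and state constraints of higher order also require a different local analysis.
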